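\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[subsection]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\spn}{\operatorname{span}}
\allowdisplaybreaks[2]

\title{The label cost of choosing regression models\\ from previous fits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study active least squares regression when each of $k$ linear models is chosen by an arbitrary rule that sees the earlier fits but not the sample. Let $\kappa$ bound the integral of the pointwise maximum of the leverage functions of these models. Given a bound $B^2$ on the second moment of the labels, we construct a procedure that uses $(\kappa/\gamma)\sqrt{\min(k,b)}$ labels, up to logarithmic factors. With high probability, its excess loss in every model is at most $\gamma$ times the sum of the optimal loss and a tolerance $4^{-b}B^2$. In the worst case over targets and unknown rules, this budget is optimal up to logarithmic factors when $b$ is at least logarithmic and either $\gamma$ is fixed or $k\ge b/\gamma$. For fixed $\gamma$ and $D$ nested models of dimension at most $D$, it follows that $D^{1+o(1)}$ labels suffice at a polynomially small tolerance, whereas $D^{3/2+o(1)}$ are necessary and sufficient when $b=D$.
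\end{abstract}

\section{Introduction}

Let $t_1,\dots,t_n$ be a known design, and suppose that a label requested at $t_i$ is
\begin{equation}\label{model}
y=x_0(t_i)+\varepsilon ,
\end{equation}
where $x_0$ is unknown and $\varepsilon$ is centered noise. Labels are costly, and a suitable model for $x_0$ is rarely known at the outset. One fits a linear model $S_1$, inspects the fit, proposes a model $S_2$, and so on. This article asks how many labels are needed for every fit in such a search to be nearly the best one in its model, whatever rule drives the search.

Ferm\'in and Lude\~na \cite{FL}, following \cite{SR,BDL}, studied the simultaneous choice of a sample and a model. Their batch procedure works over a countable collection of models, and their iterative procedure works inside an initial model. Both are fixed before any label is seen. For a single model of dimension $d$, excess loss $\gamma$ times the optimal loss is now known to require of order $d/\gamma$ labels \cite{CP}; see also \cite{CM}. For nested models, Arras, Bachmayr and Cohen \cite{ABC} and Migliorati \cite{Mig} showed that labels can be recycled, with a total budget nearly linear in the last dimension. Their motivation is adaptive approximation, but their probability bounds treat the sequence of spaces as given. Once a model depends on an earlier fit, the recycled points are no longer independent of it.

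We allow each of $k$ models to be an arbitrary function of the previous fits. Let $\kappa$ bound the integral of the maximum of their leverage functions, which for nested models is the last dimension. Let $B^2$ be a known bound on the second moment of the labels, and allow an additive tolerance $4^{-b}B^2$. Theorem \ref{upper} shows that
\[
\frac{\kappa}{\gamma}\sqrt{\min(k,b)}
\]
labels suffice, up to logarithmic factors that do not involve $n$. Theorem \ref{lower} gives a matching worst case lower bound when $b$ is at least logarithmic and either $\gamma$ is fixed or $k\ge b/\gamma$. In a long search, therefore, the number of models matters only logarithmically, and the real price is the square root of the number of digits of precision. In particular, no method can be instance optimal under all adaptive rules for nested spaces of dimension at most $D$ with $o(D^{3/2})$ labels.

Our tools come from adaptive data analysis, where a sample is protected against overfitting by differential privacy \cite{DFH,BNS}. The standard results there concern bounded queries and an additive error $\alpha$. Private multiplicative weights \cite{HR} answers many queries at a cost proportional to $\alpha^{-3}$, while regression calls for $\alpha^{-2}$. Lyu and Talwar \cite{LT} proved that the exponent $3$ is unavoidable for mechanisms that are also accurate on their whole sample, and noted that sample splitting might escape this restriction. See \cite{GLL} for recent work on the dependence on $\alpha$, and \cite{Huh} for distributions that are dense in a reference measure. We need the rate $\alpha^{-2}$ for vector queries, with no dimension factor, and with an error relative to an unbounded residual of unknown size. We obtain it from a telescoping sum of samples, each protected more strongly than the one before. The lower bound adapts interactive fingerprinting \cite{HU,SU,LT} to a learner who sees each model on the whole design and chooses where to look.

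Section \ref{prelim} states the problem and develops the sampling and estimation tools. Section \ref{iter} presents the iterative procedure and the two bounds on the number of labels. Proofs are collected in Section \ref{app}.

\section{Preliminaries}\label{prelim}

\subsection{Basic assumptions}

Let $q$ be a positive weight function such that $\mu=\frac1n\sum_i q(t_i)\delta_{t_i}$ is a probability measure. We write $\mu[f]=\int f\,d\mu$, and likewise for other measures. Functions on the design carry the norm $\|f\|^2=\mu[f^2]$. Truncation is denoted by $[u]_M=\max(-M,\min(u,M))$. The letters $c,C$ denote positive absolute constants that may change from line to line.

\begin{description}
\item[M2] The noise variables in successive requests \eqref{model} are i.i.d.\ with mean zero and unknown variance $\sigma^2\ge0$. A number $B>0$ with $\|x_0\|^2+\sigma^2\le B^2$ is known.
\end{description}

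The loss of a function $x$ is $L(x)=\|x-x_0\|^2+\sigma^2$. If each point has one label that cannot be measured afresh, take $x_0$ to be the vector of these labels and $\sigma=0$. Our bounds then compare the fits with least squares on the fully labelled design.

There are $k$ rounds. In round $j$ the learner receives a nonzero linear space $S_j$ of functions on the design, may request labels, and returns a fit $\hat x_j\in S_j$.

\begin{description}
\item[AR] The model $S_j$ is a measurable function of $\hat x_1,\dots,\hat x_{j-1}$ and of a seed that is independent of the noise and of the learner's randomness. This rule is unknown to the learner and may depend on $x_0$.
\end{description}

For an orthonormal basis $(\phi_l)$ of $S_j$ put
\[
\chi_j(t)=\sum_l\phi_l(t)\phi_l\in S_j,\qquad K_j(t)=\|\chi_j(t)\|^2,\qquad \kappa_j=\mu\big[\max_{i\le j}K_i\big].
\]
The function $K_j$ is the leverage function, and $\mu[K_j]=\dim S_j$. The orthogonal projection of $f$ onto $S_j$ is $\mu[f\chi_j]$.

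\begin{description}
\item[AK] A number $\kappa$ such that $\kappa_k\le\kappa$ always holds is known.
\end{description}

\begin{ex}
For nested models, $\kappa_j=\dim S_j$. If every model is spanned by at most $d$ members of an orthonormal system bounded by $c_0$, then $\kappa=c_0^2d$ is valid for all $k$.
\end{ex}

Let $x_j$ be the projection of $x_0$ onto $S_j$. Given $\gamma>0$ and an integer $b\ge1$, our goal is
\begin{equation}\label{goal}
\|\hat x_j-x_j\|^2\le\gamma\rho_j^2\quad\text{for all }j\le k,\qquad\text{where }\rho_j^2=L(x_j)+4^{-b}B^2 .
\end{equation}
The left side equals $L(\hat x_j)-L(x_j)$. Ordinary least squares on a recycled sample can miss this goal already in the second round.

\begin{ex}
Let $q=1$ and $\sigma=0$, and let the values of $x_0$ be rationally independent numbers in $[1,2]$. Fit a constant on a uniform sample $A$ with $|A|=o(n)$. The sample mean determines $A$. The rule can therefore choose $S_2=\spn(\phi)$, where $\phi=x_0$ on $A$ and $\phi=-x_0$ elsewhere. Here $\kappa_2\le4$. Least squares on $A$ returns $\phi$, although $x_2=-(1-o(1))\phi$.
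\end{ex}

\subsection{Sampling scheme and importance weighting}\label{scheme}

For $0<\gamma\le1$ set $\vartheta=c\gamma/\log^2(2\kappa/\gamma)$, with $c$ so small that
\begin{equation}\label{theta}
\big(2+\log_2(\kappa/\vartheta)\big)\sqrt\vartheta\le\sqrt\gamma/8,\qquad \kappa e^{-1/(24\vartheta)}\le1/200 .
\end{equation}
We cover the leverage functions by nonnegative \emph{pieces} $g_1,g_2,\dots$, each of integral $\vartheta$. Let $G$ be the sum of the existing pieces. In round $j$, as long as $\mu[(K_j-G)_+]\ge\vartheta$, append the piece
\[
\vartheta\,(K_j-G)_+/\mu[(K_j-G)_+] .
\]
When this stops, put $W_j=\max(G,K_j)$. We use the convention $0/0=0$.

A \emph{block} is an index set $I=\{u2^i+1,\dots,(u+1)2^i\}$, with integers $u,i\ge0$, all of whose pieces exist. Put $g_I=\sum_{l\in I}g_l$ and $\nu_I=g_I\mu/(|I|\vartheta)$. An observation for $I$ costs one label and is the pair
\[
T\sim\nu_I,\qquad Y=(x_0(T)+\varepsilon)/\sqrt{g_I(T)} .
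\]
Write $\E_I$ for expectation under this law. On the support of $g_I$ define $x^I=x/\sqrt{g_I}$ and $a_{I,j}=\sqrt{g_I}\,\chi_j/W_j$.

\begin{lem}\label{decomp}
In round $j$ there are at most $\kappa_j/\vartheta$ pieces, and their indices can be partitioned into a family $\mathcal I_j$ of at most $1+\log_2(\kappa/\vartheta)$ blocks. For $I\in\mathcal I_j$ and $x\in S_j$ we have $\|a_{I,j}(t)\|\le1$ and $\E_I(Y-x^I(T))^2\le L(x)/(|I|\vartheta)$. Moreover,
\[
\Big\|x_j-x-\sum_{I\in\mathcal I_j}|I|\vartheta\,\E_I\big[(Y-x^I(T))a_{I,j}(T)\big]\Big\|\le\sqrt{\vartheta L(x)} .
\]
\end{lem}

The law of a block does not change after its creation. It remains to estimate many adaptively chosen expectations under one fixed law.

\subsection{Reusing a sample}\label{reuse}

A \emph{guarded procedure} holds several independent samples and produces a transcript $\Pi$ in a bounded number of steps. The form of each step is determined by the preceding transcript. A step starts with a \emph{test}: a score $\psi$ is computed from the samples, and the outcome is positive with probability $e^\psi/(1+e^\psi)$. After a positive outcome the step may make one \emph{release} $\Gamma+\xi$. Here $\Gamma$ is a Euclidean vector computed from the samples and $\xi$ is a fresh standard Gaussian vector. Only outcomes and releases enter $\Pi$.

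The \emph{questioner} is everything outside the procedure, including the rule and other procedures with their own samples. It reacts only to $\Pi$, and its randomness is independent of that of the procedure. We always condition on this randomness, so that the questions are functions of $\Pi$.

The first lemma says that the transcript barely changes the expected empirical measure. It is a form of the posterior argument of \cite{JLN}. As in the sparse vector technique, only positive tests are charged \cite{HR,CL}.

\begin{lem}\label{stable}
Consider one sample of a guarded procedure, made of i.i.d.\ records with law $P$, and let $\widehat P$ be its empirical measure. Let $0<\eta\le1$ and $0<\beta<1$. Let $\G$ be an event, determined by the samples and $\Pi$, with $\Pb(\G^c)\le\beta^2$. Assume that:
\begin{enumerate}[(a)]
\item replacing one record of this sample, with the preceding transcript held fixed, changes each score by at most $\Delta$ and, on $\G$, changes each released $\Gamma$ by at most $\Delta$;
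\item at most $U\ge1$ of the steps that involve this sample are positive;
\item $\Delta\sqrt U\le\eta/(40\log(2/\beta))$.
\end{enumerate}
Then, with probability at least $1-2\beta$, we have $\Pb(\G\mid\Pi)>0$ and
\[
\E[\widehat P\mid\Pi,\G]=(1+\varrho)P+\zeta ,
\]
where the function $\varrho$ satisfies $|\varrho|\le\eta$ and the signed measure $\zeta$ has total variation norm at most $5\beta$.
\end{lem}

In particular, let $\eta=1/2$, and let a $[0,1]$-valued function $F$ and a number $u$ be determined by $\Pi$. For the transcripts covered by the lemma,
\begin{equation}\label{transfer}
\begin{aligned}
\widehat P[F]\le u\text{ on }\G\ &\Longrightarrow\ P[F]\le2(u+5\beta),\\
\widehat P[F]\ge u\text{ on }\G\ &\Longrightarrow\ P[F]\ge\tfrac23(u-5\beta).
\end{aligned}
\end{equation}

Now let $Z=(T,Y)$ have an unknown law $P$, where $T$ has a known law $\nu$ on the design. The questioner divides time into at most $E$ \emph{epochs}, and opens each by naming a function $v(Z)$ with values in $[-1,1]$. It asks at most $m$ queries in total. A query is a map $a$ from the design to the unit ball of a Euclidean space, and the desired answer is $P[va]=\E[v(Z)a(T)]$.

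Fix $r\ge2$, its conjugate exponent $r'$, and $0<\tau\le R\le3$. An epoch is \emph{admissible} if
\[
\|f_v\|_{L^{r'}(\nu)}\le R,\qquad\text{where }f_v(t)=\E\big[\,|v(Z)|\mid T=t\big].
\]
For $0<\delta<1$ and a large absolute constant $C$, set
\[
\ell_*=\lceil\log_2(R/\tau)\rceil,\qquad \Lambda=C\log\frac{6rEm}{\tau\delta},\qquad U_\ell=\lfloor9r4^{-\ell}R^2/\tau^2\rfloor+1 .
\]
Draw $\ell_*+1$ independent samples, each of size
\[
N=\lceil400\Lambda^2\sqrt{rE}\,R/\tau^2\rceil .
\]
Let $P_0,\dots,P_{\ell_*}$ be their empirical measures and put $P_{-1}=0$. Let $\Phi(\theta)=\frac12\|\theta\|_{L^r(\nu)}^2$, with gradients taken in $L^2(\nu)$.

Level $\ell$ tracks the difference $P_\ell-P_{\ell-1}$. It keeps a function $\theta_\ell$ on the design, reset to zero at the start of each epoch, and uses $c_\ell=\nabla\Phi(\theta_\ell)$. On a query $a$, each level proceeds as follows.
\begin{enumerate}
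\item If it has made $U_\ell$ updates in this epoch, it stops.
\item It computes $e=(P_\ell-P_{\ell-1})[va]-\nu[c_\ell a]$ and runs a test with score $\Lambda(\|e\|/\tau-9)$. If the test is negative, it stops.
\item It releases $V=\Lambda e/\max(\|e\|,\tau)+\xi$ and forms $h(t)=\frac12[\langle a(t),V\rangle/\Lambda]_2$. It updates $\theta_\ell$ to $\theta_\ell+\tau h/r$ and returns to step 1.
\end{enumerate}
When all levels have stopped, the answer is $\sum_\ell\nu[c_\ell a]$. The update is the $p$-norm algorithm of \cite{GLS}, and the telescoping sum is borrowed from multilevel Monte Carlo \cite{Giles}.

\begin{lem}\label{cascade}
With probability at least $1-\delta$, every answer given in an admissible epoch is within $12(\ell_*+1)\tau$ of $P[va]$.
\end{lem}

Two facts reinforce each other here. A level that makes few updates reveals little, so the conditional mean of the difference it tracks is small. A small conditional mean can in turn be learned with few updates.

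\subsection{Error bounds for unbounded residuals}

The next lemma replaces the additive error by one relative to the current residual. Its procedure keeps a reference function and changes it only when a query supplies a markedly better one, in the spirit of \cite{BH}.

\begin{lem}\label{relative}
Let $T$ have a known law $\nu$ on the design, and let $\E Y^2\le B^2$ with $B$ known. Let $0<\alpha\le1$, $0<\delta<1$ and $b,m\ge1$. There is a procedure that draws at most
\[
C\alpha^{-2}\sqrt{\min(m,b)}\,\log^C\frac{3mb}{\alpha\delta}
\]
independent copies of $(T,Y)$ and answers $m$ adaptive queries $(a,x)$. Here $a$ maps the design to a Euclidean unit ball and $x$ is any real function on the design. With probability at least $1-\delta$, every answer is within
\[
\alpha\Big(\sqrt{\E(Y-x(T))^2}+2^{-b}B\Big)
\]
of $\E[(Y-x(T))a(T)]$.
\end{lem}

\section{Iterative procedure: updating the models}\label{iter}

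\subsection{Model selection and active learning}

Lemmas \ref{decomp} and \ref{relative} allow us to reduce the error of a fit by a constant factor. Starting from zero, about $b$ such corrections are needed in each round. When $b>k$ we first compute a rough starting point, by privately aggregating independent least squares fits. This follows the ideas of \cite{NRS,DL,HKM}.

\begin{lem}\label{coarse}
Assume {\rm[M2]}, {\rm[AR]} and {\rm[AK]}, and put $\Omega=3\kappa kb/(\gamma\delta)$. There is a guarded procedure that uses at most $C(\kappa_j/\gamma)\sqrt k\log^C\Omega$ labels by round $j$ and returns $\tilde x_j\in S_j$. With probability at least $1-\delta$,
\[
\|\tilde x_j-x_j\|\le\Omega^C\rho_j\quad\text{for all }j\le k .
\]
This holds even if the rule sees the transcript of the procedure.
\end{lem}

The complete procedure for round $j$ is the following.
\begin{enumerate}
\item Add pieces as in Section \ref{scheme}. For each new block $I$, start an independent copy of the procedure of Lemma \ref{relative}, with $\alpha=|I|^{-1/2}$ and with $B/\sqrt{|I|\vartheta}$ in place of $B$.
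\item If $b\le k$, set $x=0$ and $A=2^b$. Otherwise set $x=\tilde x_j$, and let $A$ be the factor $\Omega^C$ in Lemma \ref{coarse}.
\item Repeat $i_*=\lceil\log_2(2A/\gamma)\rceil$ times: ask each block $I\in\mathcal I_j$ the query $(a_{I,j},x^I)$, call its answer $z_I$, and replace $x$ by $x+\sum_{I\in\mathcal I_j}|I|\vartheta z_I$.
\item Return $\hat x_j=x$.
\end{enumerate}
Each block is set up for $m=ki_*$ queries and failure probability $\delta\vartheta/(4\kappa)$. Lemma \ref{coarse} is used only if $b>k$, with failure probability $\delta/2$.

\begin{thm}\label{upper}
Assume {\rm[M2]}, {\rm[AR]} and {\rm[AK]}. Let $0<\gamma\le1$, $0<\delta<1$ and $b\ge1$. With probability at least $1-\delta$, the procedure satisfies \eqref{goal}. Equivalently, for all $j\le k$,
\[
\|\hat x_j-x_0\|^2\le(1+\gamma)\min_{x\in S_j}\|x-x_0\|^2+\gamma\big(\sigma^2+4^{-b}B^2\big).
\]
The number of labels requested by the end of round $j$ is always at most
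\[
C\,\frac{\kappa_j}{\gamma}\sqrt{\min(k,b)}\;\log^C\frac{3\kappa kb}{\gamma\delta}.
\]
\end{thm}

\begin{rem}
If $\sigma\ge2^{-b}B$, the tolerance is absorbed by the noise. With a budget of $N$ labels large enough to allow $\gamma\le1$, the excess loss in every model is then at most $L(x_j)\kappa\sqrt b/N$, up to logarithmic factors. No uniform bound on the bias, minimal sampling probability or list of candidate models is required.
\end{rem}

\begin{rem}
The bound holds simultaneously for all visited models, so it also holds for whichever one is finally selected. It makes no comparison with models that the rule never proposes. We have not optimized the power of the logarithm.
\end{rem}

\subsection{Effective sample size}

We now show that the square root is necessary. The learner below is arbitrary and may choose each point after seeing all earlier labels. The factor $\gamma$ may be large.

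\begin{thm}\label{lower}
Let $\gamma>0$, and let $d,k,b,J$ be positive integers with
\[
J\le\min(1,\gamma)\,k,\qquad b\ge CJ\log\big(2dJ(\gamma+1/\gamma)\big).
\]
There is a design with $q=1$ on which the following holds for $\sigma=0$ and $B=1$. Suppose that a learner never requests more than $N$ labels, and achieves \eqref{goal} with probability at least $9/10$ for every $x_0$ with $\|x_0\|\le1$ and every rule in a given class.
\begin{enumerate}[(i)]
\item For the class of rules satisfying {\rm[AR]} and {\rm[AK]} with $\kappa=d+8$, we have $N\ge cd\sqrt J/\gamma$.
\item If $\gamma\ge1$, the same bound holds for the class of rules satisfying {\rm[AR]} that produce $J$ nested models of dimension at most $d+J$.
\item If the rules in (i) or (ii) may also see which points have been labelled, then $N\ge cdJ/\gamma$.
\end{enumerate}
\end{thm}

\begin{cor}\label{nested}
Fix $\gamma>0$ and $\delta=1/10$. Consider rules that produce at most $D$ nested models of dimension at most $D$. Let $C_\gamma\log D\le b\le\exp(D^{o(1)})$, where $C_\gamma$ depends only on $\gamma$. Under {\rm[M2]} and {\rm[AR]}, the number of labels needed for \eqref{goal}, in the worst case over designs, targets and rules, is
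\[
D^{1+o(1)}\sqrt{\min(D,b)}\qquad(D\to\infty).
\]
For $b\ge D$ this is $D^{3/2+o(1)}$, and it becomes $D^{2+o(1)}$ if the rule sees the labelled points. If no tolerance is allowed in \eqref{goal}, at least $cD^{3/2}/\max(1,\gamma)$ labels are needed.
\end{cor}

\begin{rem}
The rule in the proof of Theorem \ref{lower} depends on $x_0$. The theorem thus limits guarantees that are uniform over rules, and a particular greedy rule may be cheaper. When $\gamma$ is small and $k<b/\gamma$, our upper and lower bounds need not match in $\gamma$.
\end{rem}

\section{Appendix}\label{app}

\begin{proof}[Proof of Lemma \ref{decomp}]
Each new piece is at most $(K_j-G)_+$. Hence $G\le\max_{i\le j}K_i$, which bounds the number of pieces. The binary expansion of this number gives the partition. Next, $\|a_{I,j}\|^2=g_IK_j/W_j^2\le1$, and
\[
\E_I(Y-x^I(T))^2=\frac{\mu\big[((x_0-x)^2+\sigma^2)\mathbf 1_{g_I>0}\big]}{|I|\vartheta}\le\frac{L(x)}{|I|\vartheta}.
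\]
The sum over blocks equals $\mu[(x_0-x)\chi_jG/W_j]$, whereas $x_j-x=\mu[(x_0-x)\chi_j]$. By the Cauchy--Schwarz inequality, the squared norm of their difference is at most
\[
\|x_0-x\|^2\,\mu\big[K_j(1-G/W_j)^2\big]\le L(x)\,\mu[(K_j-G)_+]\le\vartheta L(x).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{stable}]
Let $\mathbf Z$ denote all the samples, and let $\mathbf Z'$ differ from it in one record of the given sample. Let $p_{\mathbf Z}$ be the density of $\Pi$ given $\mathbf Z$, with respect to counting measure for outcomes and Lebesgue measure for releases. Put $\lambda=1/(10\Delta\sqrt U)$. Then $\lambda\ge4\log(2/\beta)/\eta\ge1$ and $\lambda\Delta\le1/10$.

Consider a test with score $\psi$ under $\mathbf Z$ and $\psi-d$ under $\mathbf Z'$, where $|d|\le\Delta$. Let $O\in\{0,1\}$ be its outcome, $p=\E_{\mathbf Z}O$, and $\mathcal L$ its likelihood ratio. The function $A(u)=\log(1+e^u)$ satisfies
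\[
A(\psi+u)-A(\psi)=\log\big(1+p(e^u-1)\big)\le p(u+u^2)\qquad(u\le1).
\]
With $w=4\lambda^2\Delta^2$ we have $|\lambda d-w|\le1.4\lambda\Delta$, and therefore
\begin{align*}
\log\E_{\mathbf Z}[\mathcal L^\lambda e^{-wO}]
&=A(\psi+\lambda d-w)-A(\psi)+\lambda\big(A(\psi-d)-A(\psi)\big)\\
&\le p\big(-w+(\lambda d-w)^2+\lambda d^2\big)\le0 .
\end{align*}
For a release whose two means differ by at most $\Delta$, the $\lambda$th moment of the likelihood ratio is at most $e^{\lambda(\lambda+1)\Delta^2/2}\le e^{\lambda^2\Delta^2}$. Steps that do not involve the sample have ratio one.

Take the $\lambda$th power of the running likelihood ratio, and discount it by $e^{-w}$ for each positive test and by $e^{-\lambda^2\Delta^2}$ for each release involving the sample. Stop just before the first release whose means differ by more than $\Delta$. This gives a nonnegative supermartingale, which is never stopped on $\G$. Consequently
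\[
\E_{\mathbf Z}\big[(p_{\mathbf Z}/p_{\mathbf Z'})^\lambda\mathbf 1_\G\big]\le e^{5\lambda^2\Delta^2U}\le2 .
\]
Now obtain $\mathbf Z'$ by replacing a record $Z_i$ with an independent copy $Z_i'$. Markov's inequality gives
\begin{equation}\label{close}
\E\int\big(p_{\mathbf Z}-e^{\eta/2}p_{\mathbf Z'}\big)_+\le\Pb(\G^c)+2e^{-\lambda\eta/2}\le\tfrac32\beta^2 .
\end{equation}
Let $f_i$ be the conditional density of $Z_i$ given $\Pi$, relative to $P$. Apply Jensen's inequality in \eqref{close}, once conditionally on $Z_i$ and once conditionally on $Z_i'$. We obtain
\[
\E P[(f_i-e^{\eta/2})_+]\le\tfrac32\beta^2,\qquad \E P[(e^{-\eta/2}-f_i)_+]\le\tfrac32\beta^2 .
\]
By convexity the same bounds hold for the average $f$ of the $f_i$, which is the density of $\E[\widehat P\mid\Pi]$.

Let $1+\varrho$ be $f$ truncated to $[e^{-\eta/2},e^{\eta/2}]$, so that $|\varrho|\le\eta$. Each of the inequalities $P[|f-1-\varrho|]\le3\beta$ and $\Pb(\G^c\mid\Pi)\le\beta$ fails with probability at most $\beta$. Under the second, further conditioning on $\G$ changes the conditional mean of $\widehat P$ by at most $2\beta$ in total variation norm.
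\end{proof}

\begin{proof}[Proof of Lemma \ref{cascade}]
\emph{A mistake bound.} We use $\|\nabla\Phi(\theta)\|_{r'}=\|\theta\|_r$ and the standard inequality \cite{DGVW}
\[
\Phi(\theta+g)\le\Phi(\theta)+\nu[g\nabla\Phi(\theta)]+\tfrac{r-1}{2}\|g\|_r^2 ,
\]
where all norms refer to $\nu$. Suppose that a level makes $U$ updates in an epoch, and that one function $f$ satisfies $\nu[(f-c_\ell)h]\ge\tau$ at each of them, with $c_\ell$ taken just before the update. Summing the inequality over the updates gives, for the final $\theta_\ell$,
\[
\Phi(\theta_\ell)\le\nu[f\theta_\ell]-U\tau^2/(2r).
\]
Since $\nu[f\theta]-\Phi(\theta)\le\|f\|_{r'}^2/2$, it follows that
\begin{equation}\label{mistake}
U\le r\|f\|_{r'}^2/\tau^2 .
\end{equation}

\emph{The good event.} Let $\G$ be the event that $\|e\|\le10\tau$ at every negative test, and that every update has $\|e\|\ge8\tau$ and
\begin{equation}\label{witness}
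(P_\ell-P_{\ell-1})[vh]-\nu[c_\ell h]\ge2\tau .
\end{equation}
A given test violates the conditions on $\|e\|$ with probability at most $e^{-\Lambda}$.

Consider an update with $\|e\|\ge8\tau$, and condition on everything before $\xi$ is drawn. The left side of \eqref{witness} is $D[h]$ for a signed measure $D$ on the design, with $D[a]=e$. Its total variation norm is at most $2+\|c_\ell\|_1\le2+U_0\tau$. For $h_0=\langle a,V\rangle/\Lambda$ we have
\[
D[h_0]=\|e\|+\langle e,\xi\rangle/\Lambda\ge\tfrac34\|e\|\ge6\tau ,
\]
except with probability $e^{-\Lambda^2/32}$. At each point $t$,
\[
|h_0(t)-2h(t)|\le\big(|\langle a(t),\xi\rangle|/\Lambda-1\big)_+ ,
\]
and the right side has mean at most $e^{-\Lambda^2/2}$. Thus $|D[h_0-2h]|\le2\tau$ except with probability $(2+U_0\tau)e^{-\Lambda^2/2}/(2\tau)$. These two bounds imply \eqref{witness}.

There are at most $(\ell_*+1)(m+EU_0)$ tests. Put $\beta=e^{-\Lambda/4}$. For a large enough constant in $\Lambda$, we have $\Pb(\G^c)\le\beta^2$, $5\beta\le\tau/2$ and $2(\ell_*+1)\beta\le\delta$.

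\emph{Stability.} Replacing a record changes $e$ by at most $2/N$. The map $e\mapsto e/\max(\|e\|,\tau)$ is $1/\tau$-Lipschitz, so condition (a) of Lemma \ref{stable} holds with $\Delta=2\Lambda/(N\tau)$. Sample $\ell$ is involved only in levels $\ell$ and $\ell+1$. These have at most $2EU_\ell\le22rE4^{-\ell}R^2/\tau^2$ positive tests. Our choice of $N$ gives condition (c) with $\eta=2^{-\ell}$. With probability at least $1-\delta$, the transcript therefore satisfies
\[
\widetilde P_\ell:=\E[P_\ell\mid\Pi,\G]=(1+\varrho_\ell)P+\zeta_\ell,\qquad|\varrho_\ell|\le2^{-\ell},\qquad\|\zeta_\ell\|_{TV}\le\tau/2
\]
for all $0\le\ell\le\ell_*$. Fix such a transcript, and put $\varrho_{-1}=-1$ and $\zeta_{-1}=0$.

\emph{Accuracy.} Fix an admissible epoch. The functions $v,a,h,c_\ell$ are determined by $\Pi$. Hence \eqref{witness} remains true with $\widetilde P_\ell-\widetilde P_{\ell-1}$ in place of $P_\ell-P_{\ell-1}$. Define
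\[
f(t)=\E_P\big[(\varrho_\ell-\varrho_{\ell-1})(Z)\,v(Z)\mid T=t\big].
\]
Then $\nu[(f-c_\ell)h]\ge\tau$ at every update of level $\ell$ in the epoch, and $|f|\le3\cdot2^{-\ell}f_v$. By \eqref{mistake}, the level makes at most $9r4^{-\ell}R^2/\tau^2<U_\ell$ updates.

Every level therefore ends every query of the epoch with a negative test. Summing the errors $e$ over levels shows that, on $\G$, the answer is within $10(\ell_*+1)\tau$ of $P_{\ell_*}[va]$. By convexity it is within the same distance of $\widetilde P_{\ell_*}[va]$. Finally, $P[|v|]\le R$, so
\[
\big\|\widetilde P_{\ell_*}[va]-P[va]\big\|\le2^{-\ell_*}R+\tau/2\le2\tau .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{relative}]
Let $H\ge4$ be the smallest integer with $C_1H^22^{-H}\le\alpha$, where $C_1$ is a large absolute constant. Put $\pi=4^{-H}$, so that $1/\pi\le C\alpha^{-2}\log^4(3/\alpha)$. The procedure has $H+2$ components with independent samples. Each is allowed failure probability $\delta/(H+2)$ and treats the others as part of its questioner.

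\emph{The reference function.} For $0\le i\le b$ let
\[
M_i=2^{-i}B/\sqrt\pi,\qquad F_{i,x}=\min\big(1,(Y-x(T))^2/M_i^2\big).
\]
The first component has a sample of size $N$, with empirical measure $\widehat P$. It keeps a pair $(z,i)$, initially $(0,0)$. To test an index $l$ for a function $x$, it uses the score $\Lambda(3-2\widehat P[F_{l,x}]/\pi)$, where $\Lambda=C\log(3mb/(\pi\delta))$.

On a query $(a,x)$ with $i<b$, test the index $i+1$. If the test is negative, keep $(z,i)$. If it is positive, bisect between $i+1$ and $b+1$, treating $b+1$ as negative. This finds a positive index $l$ whose successor is negative. Replace $(z,i)$ by $(x,l)$ and open a new epoch.

There are at most $E=1+\min(m,b)$ epochs and $U=E(2+\log_2b)$ positive tests. Let $\G$ be the event that $\widehat P[F_{l,x}]\le2\pi$ at all positive tests and $\widehat P[F_{l,x}]\ge\pi$ at all negative tests. Each test violates this with probability at most $e^{-\Lambda}$. Lemma \ref{stable} applies with
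\[
\beta=e^{-\Lambda/4}\le\pi/20,\qquad\eta=1/2,\qquad\Delta=2\Lambda/(N\pi),\qquad N=\lceil C\Lambda^2\sqrt U/\pi\rceil .
\]
By \eqref{transfer}, outside the allowed failure probability, $P[F_{l,x}]\le5\pi$ at positive tests and $P[F_{l,x}]\ge\pi/2$ at negative tests. Also $P[F_{0,0}]\le\pi$.

Consider the state $(z,i)$ after the tests for a query $(a,x)$. Write $M=M_i$ and $s^2=\E(Y-x(T))^2$. Either $i=b$, or $\pi/2\le P[F_{i+1,x}]\le4s^2/M^2$. In both cases,
\begin{equation}\label{scale}
P[F_{i,z}]\le5\pi,\qquad M\sqrt\pi\le3s+2^{-b}B .
\end{equation}

\emph{The truncated residual.} The function $v=[(Y-z(T))/M]_1$ is fixed within an epoch, and $P[v^2]\le5\pi$. Write $v=\sum_{l=0}^H2^{-l}v_l$, where
\[
v_l=2^l\big([v]_{2^{-l}}-[v]_{2^{-l-1}}\big)\quad(l<H),\qquad v_H=2^H[v]_{2^{-H}} .
\]
We have $|v_l|\le1$ and $P(v_l\ne0)\le p_l:=\min(1,20\cdot4^l\pi)$. This follows from Markov's inequality for $l<H$, and $p_H=1$. Take $r=2H$. Since $p_l\ge\pi$,
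\[
\|f_{v_l}\|_{r'}\le p_l^{1-1/r}\le2p_l .
\]
For each $l$, run Lemma \ref{cascade} on $v_l$ with $R=2p_l$ and $\tau=2^l\pi$. Then $\tau\le R\le2$, $R/\tau^2\le40/\pi$ and $\ell_*\le2H+1$. The total sample size is as claimed. Summing the answers with weights $2^{-l}$ gives an estimate $u$ with
\[
\|u-P[va]\|\le24(H+1)^2\pi .
\]

\emph{The answer.} Choose $M'\ge0$ with $\nu(|z-x|>M')\le10\pi\le\nu(|z-x|\ge M')$, and return
\[
Mu+\nu\big[[z-x]_{M'}\,a\big].
\]
The error is at most $24(H+1)^2\pi M+\E|D|$, where
\[
D=Y-x(T)-[Y-z(T)]_M-[z(T)-x(T)]_{M'} .
\]
By \eqref{scale}, $P(|Y-z(T)|>M)\le5\pi$. Hence $P(D\ne0)\le15\pi$. Moreover, $|Y-x(T)|\ge M'-M$ with probability at least $5\pi$, so $M'\le M+s/\sqrt{5\pi}$. Therefore
\[
\E|D|\le\sqrt{15\pi}\,s+15\pi(M+M')\le11\sqrt\pi\,s+30\pi M .
\]
By \eqref{scale}, the total error is at most $C_1H^2\sqrt\pi\,(s+2^{-b}B)\le\alpha(s+2^{-b}B)$.
\end{proof}

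\begin{proof}[Proof of Lemma \ref{coarse}]
\emph{One least squares fit.} A record consists of an independent uniform variable and an independent noise variable for each of the at most $\kappa/\vartheta$ possible pieces. Its law does not depend on the models. When $g_l$ is created, the record uses these variables to draw $T_l\sim g_l\mu/\vartheta$ and its label $y_l$. In round $j$, let $X_j$ be the minimizer of smallest norm over $x\in S_j$ of
\[
\|y-x\|_*^2:=\sum_l\frac{\vartheta}{W_j(T_l)}\big(y_l-x(T_l)\big)^2 .
\]
For fixed models and a fresh record, we claim that
\begin{equation}\label{onefit}
P(\|X_j-x_j\|>20\rho_j)\le1/100 .
\end{equation}
In an orthonormal basis of $S_j$, the matrix of $\|\cdot\|_*^2$ is a sum of independent positive semidefinite matrices of norm at most $\vartheta$. The identity minus its mean is positive semidefinite, with trace $\mu[(K_j-G)_+]<1/4$. The matrix Chernoff inequality \cite{Tropp} states that such a sum, in dimension $d$ and with smallest mean eigenvalue $\lambda_0$, has smallest eigenvalue at most $(1-u)\lambda_0$ with probability at most $de^{-u^2\lambda_0/(2\vartheta)}$.

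Take $u=1/3$ and use \eqref{theta}. Except with probability $1/200$, we have $\|x\|^2\le2\|x\|_*^2$ on $S_j$, and then
\[
\|X_j-x_j\|^2\le2\|X_j-x_j\|_*^2\le2\|y-x_j\|_*^2 .
\]
Since $\E\|y-x_j\|_*^2\le L(x_j)\le\rho_j^2$, Markov's inequality proves \eqref{onefit}.

\emph{Aggregation.} Put $\Lambda=C\log\Omega$ and $U=k\lceil\log_2(b+2)\rceil$. Use $N=\lceil C\Lambda^2\sqrt U\rceil$ independent records, and set $\Delta=40\Lambda/N$. By round $j$ they require at most $N\kappa_j/\vartheta$ labels.

Let $s_i=2^{6-i}B$ for $0\le i\le b$. In round $j$, let $F_i$ be the fraction of the $N^2$ ordered pairs of records whose fits are within $s_i$ of each other. Test the index $i$ with score $20\Lambda(F_i-4/5)$. After a positive test, let $z$ be a fit with the largest number of fits within distance $s_i$, and release $V=\Delta z/(2s_i)+\xi$ in $S_j$.

Bisect between $-1$ and $b+1$, treated as positive and negative respectively. Return $\tilde x_j=2s_iV/\Delta$ for the last positive test, or zero if there was none. Over all rounds there are at most $U$ tests.

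Let $\G$ be the event that $F_i\ge3/4$ at positive tests, $F_i\le17/20$ at negative tests, and $\|\xi\|\le\sqrt\kappa+\Lambda$ at all releases. With $\beta=e^{-\Lambda/4}$, we have $\Pb(\G^c)\le\beta^2$ and $\beta\le\min(\delta/2,1/500)$.

Replacing a record changes $F_i$ by at most $2/N$, and the score by at most $\Delta$. At a release on $\G$, at least $3N/4$ fits lie within $s_i$ of $z$. After the replacement, at least $3N/4-2$ fits lie within $s_i$ of the new center $z'$. Some unchanged record belongs to both groups, so $\|z-z'\|\le2s_i$. Lemma \ref{stable} thus applies with $\eta=1/2$. Fix a transcript for which \eqref{transfer} holds.

At a negative test on $\G$, a fraction at least $1-\sqrt{17/20}>0.07$ of the fits lie farther than $s_i/2$ from $x_j$. By \eqref{transfer}, a fresh fit does so with probability at least $0.04$. By \eqref{onefit}, this forces $s_i<40\rho_j$. As $\rho_j^2\le5B^2/4$, index $0$ cannot test negative. The search therefore ends at some $i\ge0$, and $s_i\le80\rho_j$. The last bound also holds when $i=b$.

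On $\G$, at least three quarters of the fits lie within $A_0s_i$ of $\tilde x_j$, where $A_0=1+2(\sqrt\kappa+\Lambda)/\Delta$. By \eqref{transfer} and \eqref{onefit}, this ball meets the ball of radius $20\rho_j$ around $x_j$. Hence $\|\tilde x_j-x_j\|\le100A_0\rho_j\le\Omega^C\rho_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Each block draws fresh samples when it is created. Conditionally on the past at that time, its law is fixed, and the rest of the system acts as its questioner. Lemma \ref{decomp} with $x=0$ gives the required second moment bound. There are at most $2\kappa/\vartheta$ blocks. With probability at least $1-\delta$, all their answers are therefore accurate, and so are the starting points when they are used.

Let $x'$ be the result of one correction of $x\in S_j$. By Lemmas \ref{decomp} and \ref{relative}, block $I$ contributes an error of at most
\[
|I|\vartheta\cdot|I|^{-1/2}\cdot\frac{\sqrt{L(x)}+2^{-b}B}{\sqrt{|I|\vartheta}}=\sqrt\vartheta\big(\sqrt{L(x)}+2^{-b}B\big).
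\]
Add these errors and the remainder in Lemma \ref{decomp}. Using \eqref{theta} and $L(x)=L(x_j)+\|x-x_j\|^2$, we get
\[
\|x'-x_j\|\le\frac{\sqrt\gamma}{8}\big(\sqrt{L(x)}+2^{-b}B\big)\le\frac18\|x-x_j\|+\frac{\sqrt\gamma}{4}\rho_j .
\]
The initial error is at most $A\rho_j$. For $b\le k$ this holds because $\|x_j\|\le B\le2^b\rho_j$. After $i_*$ corrections the error is at most $(8^{-i_*}A+\frac27\sqrt\gamma)\rho_j\le\sqrt\gamma\rho_j$, which is \eqref{goal}.

It remains to count labels. If $b\le k$, then $\min(m,b)=b$. Otherwise $m\le Ck\log\Omega$. Thus block $I$ uses at most $C|I|\sqrt{\min(k,b)}\log^C\Omega$ labels. The blocks existing in round $j$ satisfy
\[
\sum_I|I|\le(\kappa_j/\vartheta)\big(1+\log_2(\kappa/\vartheta)\big).
\]
Adding the cost of Lemma \ref{coarse} when $b>k$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
The rule will use each digit of $x_0$ as a one-time pad for one stage of a fingerprinting attack. Pads and correlation scores come from \cite{HU,SU}, and batches of about $1/\gamma$ questions per stage from \cite{LT}.

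\emph{The design and the target.} Put $\omega=10^{-6}/\max(1,\gamma)$ and $w=\lceil1/\omega\rceil$. Let $s$ be the largest power of two not exceeding $\max(1,10^{-6}/\gamma)$. Then $s/w\ge c/\gamma$.

Take $d$ groups, each made of $s$ cells of $J$ points. These $n_0=dsJ$ points are the \emph{main} points. Add $n_0$ auxiliary points. We may assume $N\le\omega n_0$, since otherwise $N\ge dsJ/w$ and all the claims hold.

Let $V$ be the space of functions that are constant on cells and vanish on the auxiliary points. Fix a Hadamard matrix of order $s$. Let $V_i\subset V$ consist of the functions whose cell values in each group are proportional to its $i$th row. Then $V$ is the orthogonal sum of $V_1,\dots,V_s$. The leverage function of each $V_i$ equals $2d$ on the main points and zero elsewhere.

Let $Q=200wn_0J$. The assumption on $b$ ensures $2^{-b}\le Q^{-2J}$. Draw independent uniform digits $A_j(t)\in\{0,\dots,Q-1\}$. Set $x_0=\sum_{j=1}^JQ^{-2j}A_j$ on the main points and $x_0=1$ on the others. The learner succeeds with probability at least $9/10$ also for this random target.

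\emph{The rule.} There are $J$ stages, and initially all main points are \emph{active}. In stage $j$, draw a function $\theta_j\in V$ whose cell values are independent and uniform on $[-1,1]$. For active $t$, let $R_j(t)$ be the average of $w$ independent signs of mean $\theta_j(t)$. For the other points, let $R_j(t)=0$. On the main points put
\[
H_j=(A_j-wR_j)\bmod Q,\qquad h_j=\sum_{l<j}Q^{-2l}A_l+Q^{-2j}H_j ,
\]
and put $h_j=1$ on the auxiliary points. The rule proposes $V_i+\spn(h_j)$ for $i=1,\dots,s$ and receives fits $\hat x_{j,i}$.

This takes $sJ\le k$ rounds, and the last model is repeated if necessary. The function $h_j-\proj_{V_i}h_j$ is bounded by $2$ and has squared norm at least $1/2$. It adds at most $8$ to the leverage function, so [AK] holds with $\kappa=d+8$. For (ii) we have $s=1$, and the rule proposes $V+\spn(h_1,\dots,h_j)$ instead. Below we use only that each model contains $V_i$ and $h_j$.

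Put $u_j=wQ^{-2j}$. At the end of the stage the rule computes
\[
\tilde\theta_j=u_j^{-1}\sum_{i=1}^s\proj_{V_i}(\hat x_{j,i}-h_j),\qquad\hat\theta_j=[\tilde\theta_j]_1 .
\]
It gives each active point the score
\[
X_j(t)=w\big(\hat\theta_j(t)-\theta_j(t)\big)\big(R_j(t)-\theta_j(t)\big),
\]
and gives the other points score zero. A point becomes permanently inactive once $|\sum_{l\le j}X_l(t)|>2w\sqrt J$. This rule satisfies [AR].

\emph{What the learner sees.} Let $\mathcal L_j$ be the set of main points labelled by the end of stage $j$. Let $\mathcal F_j$ be generated by the learner's seed, by $\theta_l,R_l,A_l$ for $l\le j$, and by $\mathcal L_j$ with its labels. We claim that, given $\mathcal F_{j-1}$, the digits $A_l(t)$ with $l\ge j$ and $t\notin\mathcal L_{j-1}$ are independent and uniform. This is clear for $j=1$.

Assuming the claim for $j$, the variables
\[
\mathcal E_j=\big(H_j(t),A_{j+1}(t),\dots,A_J(t)\big)_{t\notin\mathcal L_{j-1}}
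\]
are conditionally uniform and independent of $(\theta_j,R_j)$. Given $\mathcal F_{j-1}$ and $\mathcal E_j$, the function $h_j$ reveals only the values of $R_j$ on $\mathcal L_{j-1}$, and a new label at $t$ reveals only $R_j(t)$. The learner therefore acts as a decision tree that reads $R_j$ on $\mathcal L_j$, and $\hat\theta_j$ is a function of the values read. Later digits at points outside $\mathcal L_j$ have not been used, which proves the claim for $j+1$.

Given also $\theta_j$ and the values read, the unread $R_j(t)$ keep their original laws. For each $t$, the variables $X_j(t)\mathbf 1_{t\notin\mathcal L_j}$ are thus martingale differences for $(\mathcal F_j)$, with conditional variance at most $4w$. By Kolmogorov's inequality, the probability that $t$ becomes inactive and is never labelled is at most $4wJ/(4w^2J)\le\omega$. The expected fraction of inactive points is consequently at most $\omega+N/n_0\le2\omega$. Writing $|\cdot|_0$ for the root mean square over the main points, we obtain
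\begin{equation}\label{spread}
\E|R_j-\theta_j|_0^2\le1/w+2\omega\le3\omega .
\end{equation}

\emph{Accurate fits estimate $\theta_j$.} With probability at least $0.99$, all digits lie in $[w,Q-1-w]$. Let $\mathcal A$ be the event that this holds and \eqref{goal} holds, so that $\Pb(\mathcal A^c)\le0.11$. On $\mathcal A$,
\[
x_0-h_j=u_j(R_j+e_j),\qquad0\le e_j\le\omega ,
\]
where $e_j$ vanishes on the auxiliary points. Also $2^{-b}\le\omega u_j$. Let $\rho_{j,i}$ be the quantity in \eqref{goal} for the $i$th model of the stage. Since this model contains $V_i$,
\[
|\tilde\theta_j-\proj_V(R_j+e_j)|_0^2\le2\gamma\sum_{i=1}^s\rho_{j,i}^2/u_j^2\quad\text{on }\mathcal A .
\]
If $s>1$, comparison with $h_j$ gives $\rho_{j,i}^2/u_j^2\le(1+\omega)^2/2+\omega^2\le1$. The right side is then at most $2s\gamma\le2\cdot10^{-6}$. If $s=1$, comparison with $h_j+u_j\theta_j$ bounds it by $2\gamma(|R_j-\theta_j|_0^2+2\omega^2)$. By \eqref{spread}, this has mean at most $10\gamma\omega\le10^{-5}$. In both cases,
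\begin{equation}\label{est}
\E|\hat\theta_j-\theta_j|_0\le\sqrt{10^{-5}}+\sqrt{3\omega}+\omega+2\Pb(\mathcal A^c)\le0.23 .
\end{equation}

\emph{Labelled points collect large scores.} Fix a stage and a cell, and let $\theta,\hat\theta$ be the values of $\theta_j,\hat\theta_j$ there. Given $\mathcal F_{j-1}$, $\mathcal E_j$ and the values read, $\hat\theta$ is fixed. The conditional density of $\theta$ is proportional to
\[
p(\theta)=\prod_t(1+\theta)^{w(1+R_j(t))/2}(1-\theta)^{w(1-R_j(t))/2},
\]
where $t$ runs over the active points of $\mathcal L_j$ in the cell. We have $(1-\theta^2)p'(\theta)=w\sum_t(R_j(t)-\theta)p(\theta)$. Integration by parts gives
\[
\E\sum_tX_j(t)=\E\big[1-\theta^2+2\theta(\hat\theta-\theta)\big]\ge\tfrac23-2\E|\hat\theta-\theta| .
\]
Summing over cells and stages, and using \eqref{est}, yields
\begin{equation}\label{total}
\E\sum_{j=1}^J\sum_{t\in\mathcal L_j}X_j(t)\ge dsJ/5 .
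\end{equation}

Each score has absolute value at most $4w$. The partial sums at any point are therefore bounded by $2w\sqrt J+4w\le6w\sqrt J$ in absolute value. A labelled point contributes a difference of two such sums to \eqref{total}. Hence $12w\sqrt J\,N\ge dsJ/5$, which proves (i) and (ii).

For (iii), let the rule instead make all labelled points inactive at the end of each stage. The inactive fraction is at most $N/n_0\le\omega$, so \eqref{spread}--\eqref{total} remain valid. Only newly labelled points now contribute to \eqref{total}. Let $N_{j,l}$ be their number in stage $j$ and cell $l$.

Given $\theta_j$ and the earlier history, the successively read values $R_j(t)-\theta_j(t)$ are martingale differences of variance at most $1/w$. By the Cauchy--Schwarz inequality, the expected contribution of the cell is at most $2\sqrt{w\,\E N_{j,l}}$. Thus
\[
dsJ/5\le2\sum_{j,l}\sqrt{w\,\E N_{j,l}}\le2\sqrt{w\,dsJ\,N},
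\]
and $N\ge dsJ/(100w)\ge cdJ/\gamma$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{nested}]
For the upper bound, apply Theorem \ref{upper} with $\kappa=k=D$ and accuracy $\min(1,\gamma)$. If the rule sees the labelled points, apply it afresh in each round, with $k=1$ and failure probability $\delta/D$.

For the lower bounds, apply parts (ii) and (iii) of Theorem \ref{lower} with accuracy $\max(1,\gamma)$ and
\[
d=\lceil D/2\rceil,\qquad J=\min\big(\lfloor D/2\rfloor,\lfloor b/(C_\gamma\log D)\rfloor\big).
\]
A learner that needs no tolerance satisfies \eqref{goal} for every $b$, so for it we may take $J=\lfloor D/2\rfloor$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{ABC} B. Arras, M. Bachmayr and A. Cohen. Sequential sampling for optimal weighted least squares approximations in hierarchical spaces. \emph{SIAM J. Math. Data Sci.}, 2019. arXiv:1805.10801.
\bibitem{BNS} R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer and J. Ullman. Algorithmic stability for adaptive data analysis. \emph{STOC}, 2016.
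\bibitem{BDL} A. Beygelzimer, S. Dasgupta and J. Langford. Importance weighted active learning. \emph{ICML}, 2009.
\bibitem{BH} A. Blum and M. Hardt. The Ladder: a reliable leaderboard for machine learning competitions. \emph{ICML}, 2015.
\bibitem{CP} X. Chen and E. Price. Active regression via linear-sample sparsification. \emph{COLT}, 2019. arXiv:1711.10051.
\bibitem{CM} A. Cohen and G. Migliorati. Optimal weighted least-squares methods. \emph{SMAI J. Comput. Math.}, 3:181--203, 2017.
\bibitem{CL} E. Cohen and X. Lyu. The target-charging technique for privacy analysis across interactive computations. \emph{NeurIPS}, 2023.
\bibitem{DGVW} L. D\"umbgen, S. van de Geer, M. Veraar and J. Wellner. Nemirovski's inequalities revisited. \emph{Amer. Math. Monthly}, 117:138--160, 2010.
\bibitem{DFH} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Preserving statistical validity in adaptive data analysis. \emph{STOC}, 2015.
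\bibitem{DL} C. Dwork and J. Lei. Differential privacy and robust statistics. \emph{STOC}, 2009.
\bibitem{FL} A. K. Ferm\'in and C. Lude\~na. Probability bounds for active learning in the regression problem. arXiv preprint, 2012; version of January 2018.
\bibitem{Giles} M. Giles. Multilevel Monte Carlo path simulation. \emph{Oper. Res.}, 56:607--617, 2008.
\bibitem{GLL} E. Gribelyuk, H. Lin, X. Lyu, M. Majid, D. Woodruff, H. Yu and S. Zhou. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699, 2026.
\bibitem{GLS} A. Grove, N. Littlestone and D. Schuurmans. General convergence results for linear discriminant updates. \emph{Mach. Learn.}, 43:173--210, 2001.
\bibitem{HR} M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. \emph{FOCS}, 2010.
\bibitem{HU} M. Hardt and J. Ullman. Preventing false discovery in interactive data analysis is hard. \emph{FOCS}, 2014.
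\bibitem{HKM} A. Hassidim, H. Kaplan, Y. Mansour, Y. Matias and U. Stemmer. Adversarially robust streaming algorithms via differential privacy. \emph{NeurIPS}, 2020.
\bibitem{Huh} J. S. Huh. Efficient adaptive data analysis over dense data distributions. arXiv:2602.07732, 2026.
\bibitem{JLN} C. Jung, K. Ligett, S. Neel, A. Roth, S. Sharifi-Malvajerdi and M. Shenfeld. A new analysis of differential privacy's generalization guarantees. \emph{ITCS}, 2020.
\bibitem{LT} X. Lyu and K. Talwar. Fingerprinting codes meet geometry: improved lower bounds for private query release and adaptive data analysis. arXiv:2412.14396, 2024.
\bibitem{Mig} G. Migliorati. Adaptive approximation by optimal weighted least-squares methods. \emph{SIAM J. Numer. Anal.}, 2019. arXiv:1807.00402.
\bibitem{NRS} K. Nissim, S. Raskhodnikova and A. Smith. Smooth sensitivity and sampling in private data analysis. \emph{STOC}, 2007.
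\bibitem{SU} T. Steinke and J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. \emph{COLT}, 2015.
\bibitem{SR} M. Sugiyama and N. Rubens. A batch ensemble approach to active learning with model selection. \emph{Neural Networks}, 21:1278--1286, 2008.
\bibitem{Tropp} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12:389--434, 2012.
\end{thebibliography}

\end{document}
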